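\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ded}{\operatorname{ded}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\CS}{\mathrm{CS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Replicable learnability of large-margin halfspaces\\ can be independent of ZFC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A learning algorithm is replicable if two runs on independent samples, with the same coin tosses, are likely to return the same hypothesis. The general method for making algorithms replicable is correlated sampling, and Bun et al.\ asked whether it is possible on infinite domains. We determine exactly when it can be done with a shared sequence of coin tosses. For the discrete distributions on a set $Y$, it is possible if and only if $|Y|<\beth_\omega$. It is also possible for all Borel distributions on the real line at once.

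\medskip
The same threshold governs a standard learning problem. Halfspaces with a margin in the Hilbert space $\ell_2(\Gamma)$ are privately learnable for every $\Gamma$, but they are replicably learnable if and only if $|\Gamma|<\beth_\omega$. If $k$ is the least integer with $|\Gamma|\le\beth_k$, the sample complexity of $\rho$-replicable learning grows as $\Theta(k^2/\rho^2)$. In particular, replicable learnability in dimension $\aleph_\omega$ is independent of ZFC. The lower bound uses only finitely supported distributions and holds for improper learners.

\medskip
Our main tool is a method for giving distinct integer names to the members of a finite set, so that inserting a member changes few names.
\end{abstract}

\section{Introduction}

A central result on algorithmic stability is the equivalence of differential privacy and replicability. An algorithm is \emph{replicable}~\cite{ILPS} if two runs that use independent samples and the same coin tosses are likely to have the same output. Bun et al.~\cite{Bun} proved that a private solution to any statistical task with a finite output set can be made replicable, with a nearly quadratic increase in sample size. Their proof first makes the output distribution insensitive, in total variation, to redrawing the sample. It then applies \emph{correlated sampling}~\cite{Broder,KT,Holenstein,Bavarian}, which lets two parties with close distributions draw the same point without communicating.

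The second step restricts the output space. The samplers of Angel and Spinka~\cite{AS} cover countable families of distributions, and families with densities with respect to a common $\sigma$-finite measure. Kalavasis et al.~\cite{KKMV} obtain replicability for learning rules with such a common reference measure, and hence over countable data domains. Bun et al.~\cite[Section~2.5]{Bun} list correlated sampling on infinite domains as an open question.

The difficulty already appears for finitely supported distributions on $\R$. The usual construction gives every point an independent random priority. A sequence of coin tosses cannot produce uncountably many independent priorities, because the $L^2$ space of the coin-tossing measure is separable. We therefore ask:
\begin{quote}
\emph{On which sets does a shared sequence of coin tosses suffice for correlated sampling, and for turning private learners into replicable ones?}
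\end{quote}

We show that the answer is determined by cardinality. Recall that $\beth_0=\aleph_0$, $\beth_{k+1}=2^{\beth_k}$ and $\beth_\omega=\sup_k\beth_k$. Call the least $k\in\N$ with $|Y|\le\beth_k$ the \emph{level} of a set $Y$. The level is $\infty$ if $|Y|\ge\beth_\omega$. For discrete distributions on a set of level $k$, the best ratio between the probability of disagreement and the total variation distance grows as $\Theta(k)$. The theorem of Bun et al.\ extends to discrete outputs in every set of finite level, and it fails at level $\infty$.

This dependence shows up in a basic learning problem: halfspaces with a margin in a Hilbert space. In finite dimension they can be learned privately~\cite{NUZ} and replicably~\cite{ILPS,KKLVZ} from a number of examples that does not depend on the dimension. We show that in $\ell_2(\Gamma)$, with $\Gamma$ of level $k$, the sample complexity of $\rho$-replicable learning grows as $\Theta(k^2/\rho^2)$, while the private sample complexity stays bounded. The level of $\aleph_\omega$ is $1$ in some models of set theory and $\infty$ in others. So ZFC does not decide whether these halfspaces are replicably learnable in dimension $\aleph_\omega$.

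Independence from ZFC was first found in learning theory by Ben-David et al.~\cite{BHMSY}, for the EMX problem. It is also known for bandit learning~\cite{HY} and for deterministic proper learning from positive examples~\cite{BMM}. In our case the problem is learnable in ZFC, even privately, and only its replicability is undecided.

Throughout, the shared randomness is an infinite sequence of fair bits, which can simulate any standard Borel probability space. Some restriction of this kind is needed for the lower bounds: if the seed may hold an independent real number for each possible output, random priorities work on any set. However, no fixed seed space suffices in all dimensions (Remark~\ref{rem:seed}). Finite seeds, and the related notion of list replicability, are studied in~\cite{HM,Blondal}.

\subsection{Technical contribution}

\subsubsection{Naming schemes.}
We reduce correlated sampling to a deterministic game.

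\begin{definition}[The Naming Game]\label{def:game}
Let $Y$ be a set. Alice receives a finite set $S\subseteq Y$, and Bob receives $S\cup\{y\}$ for some $y\notin S$. Using the same strategy, and without communicating, each of them assigns distinct natural numbers to the members of the set they hold. They want to agree on the names of all but a bounded number of members of $S$.
\end{definition}

If $Y$ is countable, a fixed enumeration gives full agreement. For $Y=\R$, enumerate the rationals as $q_1,q_2,\ldots$. Give the smallest member the name $0$. Give every other member the first index $i$ for which $q_i$ lies strictly between it and its predecessor. Inserting a point then renames at most one member, its successor. Since there are only countably many names, the coin tosses can give independent priorities to names in place of points.

\subsubsection{Naming and cardinality.}
The strategy for $\R$ has a second property: inserting a point adds one rational to the set of rationals in use and removes none. This lets us iterate it. Each passage from a linear order to its set of cuts costs one more renamed member. A theorem of Chernikov and Shelah~\cite{CS} then shows that eight such steps reach the power set.

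An induction over cardinals that pays one element per step is also used in~\cite{BHMSY}, for a different game and with successor cardinals as steps. Labeling an element by the first place where it differs from its neighbor is familiar from~\cite{CV}.

\subsubsection{A matching lower bound.}
In large dimension every learner has a sequence of coordinates on which its predictions commute with a shift by one position, for every seed. We slide a distribution continuously by one position along this sequence. If the learner's typical output never changes, that output is shift invariant and hence inaccurate. If it changes, replicability fails near the point of change. Longer sequences allow smoother distributions, which widen the region of failure.

\subsection{Outline}
Section~\ref{sec:model} defines the learning problem. Section~\ref{sec:naming} derives correlated sampling from naming schemes, and Section~\ref{sec:learn} derives replicable learning from correlated sampling. Section~\ref{sec:card} proves the upper and lower bounds in terms of cardinality. The main results are Corollaries~\ref{cor:rate}--\ref{cor:ind} there. Section~\ref{sec:dim} gives a consequence for combinatorial dimensions.

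\section{Replicable learning with a margin}\label{sec:model}

Except in Theorem~\ref{thm:borel}, all data distributions and all distributions given to a correlated sampler are countably supported. We write $\tv$ for the total variation distance.

A \emph{seed} is a sequence $r\in\{0,1\}^{\N}$ of independent fair bits. An $n$-sample \emph{algorithm} maps a sample $S$ of $n$ examples and a seed $r$ to an output $A(S;r)$. We require only that the sets $\{r:A(S;r)=A(S';r)\}$ be measurable and, when the outputs are classifiers, that the sets $\{r:A(S;r)(x)=1\}$ be measurable.

\begin{definition}[Replicability~\cite{ILPS}]
An $n$-sample algorithm $A$ is \emph{$\rho$-replicable} if for every distribution $D$,
\[
\Pr_{S,S'\sim D^n,\;r}\bigl[A(S;r)\ne A(S';r)\bigr]\le\rho .
\]
\end{definition}

Let $\Gamma$ be an infinite set. Let $(e_i)_{i\in\Gamma}$ be the standard basis of the real Hilbert space $\ell_2(\Gamma)$, and let $B_\Gamma$ be its closed unit ball. A distribution $D$ on $B_\Gamma\times\{\pm1\}$ has \emph{margin} $\gamma$ if some $w^*\in B_\Gamma$ satisfies $y\ip{w^*}{x}\ge\gamma$ for all $(x,y)$ in its support. The error of $h:B_\Gamma\to\{\pm1\}$ is $\err_D(h)=\Pr_D[h(x)\ne y]$.

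\begin{definition}[The Margin Problem]
An $n$-sample algorithm is an \emph{$(\alpha,\beta)$-learner for margin $\gamma$} if
\[
\Pr_{S\sim D^n,\;r}\bigl[\err_D(A(S;r))>\alpha\bigr]\le\beta
\]
for every $D$ with margin $\gamma$. Let $n_\Gamma(\gamma,\alpha,\beta,\rho)$ be the least $n$ for which a $\rho$-replicable such learner exists, or $\infty$ if there is none. Halfspaces with margin $\gamma$ in $\ell_2(\Gamma)$ are \emph{replicably learnable} if this number is finite for all $\alpha,\beta,\rho\in(0,1)$.
\end{definition}

A \emph{rule} with outputs in $Y$ assigns to each sample $S$ a countably supported distribution $\mu_S$ on $Y$. Every rule can be implemented with a seed. A rule is \emph{$(\epsilon,\delta)$-private} if $\mu_S(E)\le e^{\epsilon}\mu_{S'}(E)+\delta$ for all $E\subseteq Y$ and all samples $S,S'$ that differ in one example.

\section{Naming schemes}\label{sec:naming}

We first formalize a strategy for the game of Definition~\ref{def:game}.

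\begin{definition}[Naming Schemes]
A \emph{naming scheme of cost $c$} for $Y$ assigns to each finite $S\subseteq Y$ an injection $\nu_S:S\to\N$, such that for every $y\in Y\setminus S$,
\[
\bigl|\{x\in S:\nu_S(x)\ne\nu_{S\cup\{y\}}(x)\}\bigr|\le c .
\]
\end{definition}

Let $S,T$ be finite. Building each of them from $S\cap T$ by single insertions gives
\begin{equation}\label{eq:names}
\bigl|\{x\in S\cap T:\nu_S(x)=\nu_T(x)\}\bigr|\ \ge\ |S\cap T|-c\,|S\triangle T| .
\end{equation}

\subsection*{Naming schemes and correlated sampling}

\begin{definition}[Correlated Samplers]
A \emph{correlated sampler with factor $L$} on $Y$ assigns to each countably supported distribution $P$ on $Y$ a measurable map $r\mapsto\CS(P;r)$ into the support of $P$, with law $P$, such that for all $P,Q$,
\[
\Pr_r\bigl[\CS(P;r)\ne\CS(Q;r)\bigr]\le L\cdot\tv(P,Q).
\]
\end{definition}

\begin{theorem}[naming implies sampling]\label{thm:sample}
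If $Y$ has a naming scheme of cost $c$, then it has a correlated sampler with factor $4c+2$.
\end{theorem}

\begin{proof}
We use the Poisson coupling of~\cite{AS}, after moving the region under the graph of $P$ into a space that does not depend on $Y$. Let $m$ be the product of counting measure and Lebesgue measure on $\N\times(0,1)$. For $t\in(0,1)$ the set $P_t=\{y:P(y)>t\}$ is finite. Define a region and a decoding map on it by
\[
R_P=\bigl\{(\nu_{P_t}(y),t):t\in(0,1),\ y\in P_t\bigr\},\qquad d_P(\nu_{P_t}(y),t)=y .
\]
The map $d_P$ is well defined because $\nu_{P_t}$ is injective. The set $P_t$ is constant on each of countably many intervals that partition $(0,1)$, so $R_P$ and the fibers of $d_P$ are measurable. The fiber of $y$ has exactly one point at each height $t<P(y)$. Hence $m(d_P^{-1}(y))=P(y)$ and $m(R_P)=1$.

Use the seed to generate a Poisson process on $\N\times(0,1)\times(0,\infty)$ whose intensity is $m$ times Lebesgue measure. Regard the last coordinate as time. Let $\CS(P;r)$ be the decoding of the earliest point that falls in $R_P$. On the null event that there is no unique such point, return a fixed member of the support. The earliest point is uniform in $R_P$, so $\CS(P;r)$ has law $P$.

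Let $\Delta=\tv(P,Q)$. Let $G\subseteq R_P\cap R_Q$ be the set on which $d_P=d_Q$, and put $g=m(G)$. By~\eqref{eq:names},
\[
g\ \ge\ \int_0^1\bigl(|P_t\cap Q_t|-c\,|P_t\triangle Q_t|\bigr)\,dt\ =\ (1-\Delta)-2c\Delta .
\]
The earliest point in $R_P\cup R_Q$ is uniform in this union, which has measure at most $2-g$. If it lies in $G$, the two outputs agree. So they disagree with probability at most
\[
1-\frac{g}{2-g}\ \le\ 2(1-g)\ \le\ (4c+2)\Delta .
\]
\qed
\end{proof}

\section{Replicable learnability and correlated sampling}\label{sec:learn}

In this section we show that a correlated sampler yields a replicable learner for the margin problem (Theorem~\ref{thm:margin}), and that it makes private rules replicable (Theorem~\ref{thm:dp}).

\begin{theorem}[sampling implies learnability]\label{thm:margin}
If $\Gamma$ has a correlated sampler with factor $L$, then for all $\gamma,\alpha,\beta,\rho\in(0,1)$,
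\[
n_\Gamma(\gamma,\alpha,\beta,\rho)=O(L^2/\rho^2),
\]
where the constant depends only on $\gamma,\alpha,\beta$.
\end{theorem}

Let $V_\Gamma$ be the set of finitely supported integer vectors in $\ell_2(\Gamma)$, so that $|V_\Gamma|=|\Gamma|$. We identify $u\in V_\Gamma$ with the halfspace $x\mapsto\sign\ip{u}{x}$, where $\sign 0=1$. We also identify a sample with its empirical distribution. The next lemma combines the stability of regularized loss minimization~\cite{BE} with a rounded form of $\ell_2$ sampling~\cite{CHW}.

\begin{lemma}\label{lem:stable}
For all $\gamma,\alpha,\beta\in(0,1)$ there is a constant $K$ with the following property. For every $\Gamma$, one can assign to each distribution $D$ on $B_\Gamma\times\{\pm1\}$ a countably supported distribution $\mu_D$ on $V_\Gamma$ so that:
\begin{enumerate}
\item If $D$ has margin $\gamma$, then $\Pr_{u\sim\mu_D}[\err_D(u)>\alpha]\le\beta/2$.
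\item For every $D$ and $n\ge1$, $\ \E_{S\sim D^n}\tv(\mu_S,\mu_D)\le K/\sqrt n$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A stable vector.}
Define $\ell(s)=3/2-s$ for $s\le1$, $\ell(s)=(2-s)^2/2$ for $1\le s\le2$, and $\ell(s)=0$ for $s\ge2$. This function is convex and continuously differentiable, with $|\ell'|\le1$. Put $\eta=\alpha\gamma^2/8$, and let $w_D$ be the unique minimizer of
\[
F_D(w)=\E_{(x,y)\sim D}\ell\bigl(y\ip{w}{x}\bigr)+\frac\eta2\|w\|^2 .
\]
By strong convexity,
\[
\eta\|w_S-w_D\|\le\|\nabla F_S(w_D)\|=\|\nabla F_S(w_D)-\nabla F_D(w_D)\| .
\]
The last vector is the deviation from its mean of an average of $n$ i.i.d.\ vectors of norm at most $1$. Its expected squared norm is at most $1/n$. Let $v_D$ be the nearest point of $B_\Gamma$ to $\gamma w_D/2$. Projection onto a ball does not increase distances, so
\begin{equation}\label{eq:vec}
\E_S\|v_S-v_D\|\le\frac{\gamma}{2\eta\sqrt n}.
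\end{equation}

If $D$ has margin $\gamma$, then $F_D(w_D)\le F_D(2w^*/\gamma)\le2\eta/\gamma^2=\alpha/4$. Hence $\|w_D\|\le2/\gamma$, and so $v_D=\gamma w_D/2$. Since $\ell(s)\ge1/2$ for $s\le1$, we also get
\begin{equation}\label{eq:good}
\Pr_D\bigl[y\ip{v_D}{x}\le\gamma/2\bigr]\le\alpha/2 .
\end{equation}

\emph{Sampling a coordinate.}
Let $b$ range over $\{\pm2^{-j}:j\ge0\}$. For $0<|s|\le1$, round $s$ at random to one of the two adjacent numbers of this form, so that the mean is $s$. Let $\varphi_b(s)$ be the probability of obtaining $b$, and put $\varphi_b(0)=0$. Note that $\varphi_b(s)>0$ implies $|b|\le2|s|$.

For $v\in B_\Gamma$, let $\pi_v$ give mass $b^2\varphi_b(v_i)/4$ to the vector $(4/b)e_i\in V_\Gamma$, for every $i$ and $b$. These masses sum to at most $\|v\|^2\le1$. Give the remaining mass to the zero vector. For $\xi\sim\pi_v$ and $x\in B_\Gamma$,
\begin{equation}\label{eq:moments}
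\E\ip{\xi}{x}=\sum_{i,b}b\,\varphi_b(v_i)\,x_i=\ip{v}{x},
\qquad
\E\ip{\xi}{x}^2=4\sum_{i,b}\varphi_b(v_i)\,x_i^2\le4 .
\end{equation}

The curve $s\mapsto(b^2\varphi_b(s)/4)_b$ in $\ell_1$ is continuous on $[-1,1]$. Between $b$ and $2b$ it is affine, with speed $(b^2+4b^2)/(4|b|)\le5|s|/4$. The total variation distance of $\pi_v$ and $\pi_{v'}$ is at most the $\ell_1$ distance of their masses on nonzero vectors. By Cauchy--Schwarz,
\begin{equation}\label{eq:lip}
\tv(\pi_v,\pi_{v'})\le\frac54\sum_i\max(|v_i|,|v_i'|)\,|v_i-v_i'|\le2\|v-v'\| .
\end{equation}

\emph{The distribution $\mu_D$.}
Let $T=\lceil64/(\alpha\beta\gamma^2)\rceil$, and let $\mu_D$ be the law of the sum of $T$ independent draws from $\pi_{v_D}$. By~\eqref{eq:vec} and~\eqref{eq:lip}, the second claim holds with $K=T\gamma/\eta$.

For the first claim, consider an example with $y\ip{v_D}{x}>\gamma/2$. By~\eqref{eq:moments} and Chebyshev's inequality, $u\sim\mu_D$ misclassifies it with probability at most $16/(T\gamma^2)\le\alpha\beta/4$. By Markov's inequality, the mass of such misclassified examples exceeds $\alpha/2$ with probability at most $\beta/2$. By~\eqref{eq:good}, all other examples have total mass at most $\alpha/2$.
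\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:margin}]
Transfer the sampler to $V_\Gamma$ by a bijection, and set $A(S;r)=\CS(\mu_S;r)$. By Lemma~\ref{lem:stable} and the triangle inequality, $A$ is $(2KL/\sqrt n)$-replicable. On a distribution with margin $\gamma$, its error exceeds $\alpha$ with probability at most $\beta/2+K/\sqrt n$. So it suffices that $\sqrt n\ge2K\max(L/\rho,1/\beta)$. Every sampler on $\Gamma$ has $L\ge1$, and the bound follows.
\qed
\end{proof}

Private learning needs no assumption on $\Gamma$.

\begin{theorem}\label{thm:private}
For every $\Gamma$ and all $\gamma,\alpha,\beta,\epsilon,\delta\in(0,1)$, there is an $(\epsilon,\delta)$-private rule with outputs in $V_\Gamma$ that is an $(\alpha,\beta)$-learner for margin $\gamma$. It uses $O(\log(2/\delta)/\epsilon)$ examples, where the constant depends only on $\gamma,\alpha,\beta$.
\end{theorem}

This follows from Lemma~\ref{lem:stable} by the voting argument of Ghazi, Kumar and Manurangsi~\cite{GKM}. The details are in the appendix.

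We turn to general statistical tasks. The next theorem follows the plan of Bun et al.~\cite{Bun}: subsample, bound the change in total variation, and apply correlated sampling. It preserves the output distribution, and therefore every accuracy guarantee.

\begin{theorem}[sampling makes private rules replicable]\label{thm:dp}
Suppose $Y$ has a correlated sampler with factor $L$. Consider a $(1,\delta)$-private rule on $n_0$ examples with outputs in $Y$. For every $n\ge n_0$ there is an $n$-sample algorithm that is
\[
O\bigl(L\,(n_0/\sqrt n+n_0\delta)\bigr)\text{-replicable},
\]
and whose output on an i.i.d.\ sample from any $D$ has the same law as that of the rule.
\end{theorem}

\begin{proof}
We use two known facts. First, applying the rule to $n_0$ of the $n$ examples, chosen uniformly without replacement, gives a rule $\mu$ that is $(\epsilon',\delta')$-private with $e^{\epsilon'}-1=(e-1)n_0/n$ and $\delta'=\delta n_0/n$~\cite{BBG}. Second, there is an absolute constant $C$ such that every $f:\{0,1\}^n\to\R$ satisfies
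\[
\E_b|f(b)-\E f|\le C\,\E_b\Bigl(\sum_{i=1}^n\bigl(f(b)-f(b^i)\bigr)^2\Bigr)^{1/2},
\]
where $b$ is uniform and $b^i$ is $b$ with bit $i$ flipped~\cite{BELP}.

Fix samples $S_0,S_1$ of size $n$. Let $S_b$ take its $i$th example from $S_{b_i}$, and put $f_y(b)=\mu_{S_b}(y)$. We have
\[
|f_y(b)-f_y(b^i)|\le(e^{\epsilon'}-1)f_y(b)+a_{y,i}(b),
\]
where
\[
a_{y,i}(b)=\bigl(f_y(b^i)-e^{\epsilon'}f_y(b)\bigr)_++\bigl(f_y(b)-e^{\epsilon'}f_y(b^i)\bigr)_+ .
\]
Privacy gives $\sum_ya_{y,i}(b)\le2\delta'$. Write $\bar b$ for the complement of $b$. Summing the second fact over $y$ gives
\[
\E_b\tv(\mu_{S_b},\mu_{S_{\bar b}})\le\sum_y\E_b|f_y(b)-\E f_y|\le C\bigl((e^{\epsilon'}-1)\sqrt n+2n\delta'\bigr).
\]
If $S_0,S_1$ are independent samples from $D^n$, then so are $S_b,S_{\bar b}$. Hence $A(S;r)=\CS(\mu_S;r)$ has the stated replicability. Its output law is as claimed because a subsample of an i.i.d.\ sample is i.i.d.
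\qed
\end{proof}

\section{Naming and learning over uncountable sets}\label{sec:card}

We now relate these notions to the level of a set. Let $\cost(\kappa)$ be the least cost of a naming scheme for a set of cardinality $\kappa$, or $\infty$ if there is none. Schemes restrict to subsets, so $\cost$ is nondecreasing. Also $\cost(\aleph_0)=0$.

\begin{theorem}\label{thm:upper}
For every $k\in\N$, $\ \cost(\beth_k)\le8k$.
\end{theorem}

The proof uses two lemmas. A \emph{chain} is a family of sets that is linearly ordered by inclusion.

\begin{lemma}\label{lem:chain}
If $Q$ has a naming scheme of cost $c$, then every chain of subsets of $Q$ has a naming scheme of cost $c+1$.
\end{lemma}

\begin{proof}
Let $\nu'$ be the scheme for $Q$, and fix a well-order of $Q$. Let $S=\{C_1\subsetneq\dots\subsetneq C_s\}$ be a nonempty finite subset of the chain. For $j\ge2$, call $q_j=\min(C_j\setminus C_{j-1})$ the \emph{separator} of $C_j$. The separators are distinct, since they lie in disjoint sets. Put $\sep(S)=\{q_2,\dots,q_s\}$ and define an injection by
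\[
\nu_S(C_1)=0,\qquad \nu_S(C_j)=1+\nu'_{\sep(S)}(q_j)\quad(j\ge2).
\]

Now insert a new member $C$. If it goes at either end, the old separators remain and one is added. If it goes between $C_{j-1}$ and $C_j$, it splits $C_j\setminus C_{j-1}$ into two nonempty parts. Then $q_j$ is the minimum of one part, and the minimum of the other is new. In every case $\sep(S\cup\{C\})$ is $\sep(S)$ with one element inserted, so $\nu'$ renames at most $c$ old separators.

Apart from the immediate successor of $C$, each member of $S$ keeps its predecessor or remains the smallest. Such a member is renamed only if its separator is renamed. So at most $c+1$ names change.
\qed
\end{proof}

For an infinite cardinal $\lambda$, let $\ded\lambda$ be the supremum of the number of Dedekind cuts (initial segments) over all linear orders of size $\lambda$. It is classical that $\lambda<\ded\lambda\le2^\lambda$. Chernikov and Shelah~\cite{CS} proved in ZFC that, for every infinite $\lambda$,
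\begin{equation}\label{eq:CS}
2^\lambda\le\ded(\ded(\ded(\ded\lambda))).
\end{equation}
We do not assume that the supremum defining $\ded\lambda$ is attained. This accounts for the second unit of cost in the next lemma.

\begin{lemma}\label{lem:ded}
For every infinite $\lambda$, $\ \cost(\ded\lambda)\le\cost(\lambda)+2$.
\end{lemma}

\begin{proof}
Let $\kappa=\ded\lambda$. The initial segments of a linear order form a chain. So for every $\kappa'<\kappa$, a set of size $\lambda$ carries a chain of at least $\kappa'$ subsets, and Lemma~\ref{lem:chain} gives $\cost(\kappa')\le\cost(\lambda)+1$. By the same lemma, it now suffices to find a chain of at least $\kappa$ subsets of a set of size less than $\kappa$.

Suppose that $\kappa$ is singular. Write $\kappa=\sup_{i<\chi}\kappa_i$ with $\chi<\kappa$ and all $\kappa_i<\kappa$. Take disjoint sets $Q_i$ of size $\lambda$, each with a chain $\mathcal C_i$ of at least $\kappa_i$ subsets. The sets $C\cup\bigcup_{j<i}Q_j$, for $i<\chi$ and $C\in\mathcal C_i$, form a chain of size at least $\kappa$. Its ground set has size $\lambda\cdot\chi<\kappa$.

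Suppose that $\kappa$ is regular. Let $\chi\le\lambda$ be the least cardinal with $2^\chi\ge\kappa$. It is infinite. Let $Q$ be the set of binary sequences of ordinal length less than $\chi$. This is a union of $\chi<\kappa$ sets, each of size less than $\kappa$, so $|Q|<\kappa$. For $f\in\{0,1\}^\chi$, let $C_f$ consist of those $s\in Q$ that are lexicographically at most the prefix of $f$ of the same length. If $f$ precedes $g$ lexicographically, then $C_f\subseteq C_g$. The inclusion is strict, because the prefix of $g$ that ends at their first difference is in $C_g\setminus C_f$. So the sets $C_f$ form a chain of size $2^\chi\ge\kappa$.
\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:upper}]
By~\eqref{eq:CS} and four applications of Lemma~\ref{lem:ded}, $\cost(2^\lambda)\le\cost(\lambda)+8$. The theorem follows by induction on $k$.
\qed
\end{proof}

We next prove the lower bound.

\begin{theorem}\label{thm:lower}
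Let $N\ge2$ be an integer, and let $\Gamma$ have level at least $4N$. For $0<\gamma\le1/2$, $0<\alpha<1/2$, $0<\beta\le1/3$ and $0<\rho\le1/15$,
\[
n_\Gamma(\gamma,\alpha,\beta,\rho)\ge\Bigl(\frac{N}{400\rho}\Bigr)^2 .
\]
This holds even if accuracy and replicability are required only for finitely supported distributions with margin $1/2$.
\end{theorem}

We need the bound of Erd\H{o}s and Hajnal~\cite{EH} on colorings of shift graphs, and include its short proof. The interpolation that follows it adapts the lower bound for the coin problem in~\cite{ILPS}.

\begin{lemma}\label{lem:shift}
Let $m\ge1$ and $j\ge0$, and let $\Gamma$ be linearly ordered with $|\Gamma|>\beth_{j+m-1}$. For every coloring of the increasing $m$-tuples of $\Gamma$ with at most $\beth_j$ colors, there are $g_1<\dots<g_{m+1}$ such that $(g_1,\dots,g_m)$ and $(g_2,\dots,g_{m+1})$ have the same color.
\end{lemma}

\begin{proof}
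We use induction on $m$, for all $j$ at once. The case $m=1$ is the pigeonhole principle. For $m>1$, suppose that a coloring $c$ has no such pair. Color the increasing $(m-1)$-tuples by
\[
c'(g_1,\dots,g_{m-1})=\{c(g_1,\dots,g_{m-1},g):g>g_{m-1}\}.
\]
This uses at most $\beth_{j+1}$ colors. For any $g_1<\dots<g_m$, the color $c(g_1,\dots,g_m)$ belongs to $c'(g_1,\dots,g_{m-1})$ but not to $c'(g_2,\dots,g_m)$. So $c'$ has no such pair either, contrary to the induction hypothesis.
\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:lower}]
Let $A$ be a $\rho$-replicable $(\alpha,\beta)$-learner that uses $n$ examples. Fix a linear order on $\Gamma$, and put $m=4N-2$.

\smallskip
\emph{Step 1: coordinates on which $A$ commutes with a shift.}
For an increasing tuple $a$ of elements of $\Gamma$, define the unit vectors
\[
x_t(a)=N^{-1/2}\bigl(e_{a_t}+\dots+e_{a_{t+N-1}}\bigr)
\]
whenever the indices are in range. A \emph{pattern} $\sigma$ is a sequence of $n$ pairs $(u,b)$, each with an \emph{offset} $u\in\{1,\dots,N\}$ and a sign $b$. It defines a sample $S_\sigma(a)$, in which $(u,+)$ becomes $(x_u(a),+1)$ and $(u,-)$ becomes $(x_{u+2N}(a),-1)$.

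Color each increasing $m$-tuple $a$ by the function
\[
(r,\sigma,t)\ \longmapsto\ A\bigl(S_\sigma(a);r\bigr)\bigl(x_t(a)\bigr)\in\{\pm1\}.
\]
Here $r$ ranges over all seeds, $\sigma$ over patterns with offsets at most $N-1$, and $t$ over $\{1,\dots,3N-1\}$. There are at most $\beth_2$ colors, and $|\Gamma|>\beth_{4N-1}=\beth_{m+1}$. By Lemma~\ref{lem:shift}, there is an increasing tuple $g=(g_1,\dots,g_{4N-1})$ whose first $m$ entries and last $m$ entries have the same color.

Write $x_t=x_t(g)$ for $1\le t\le3N$, and $S_\sigma=S_\sigma(g)$. Let $\sigma^+$ be $\sigma$ with every offset increased by one. Equality of the two colors says that
\begin{equation}\label{eq:shift}
A(S_{\sigma^+};r)(x_{t+1})=A(S_\sigma;r)(x_t)
\end{equation}
for every seed $r$, every $\sigma$ with offsets at most $N-1$, and every $t\le3N-1$.

\smallskip
\emph{Step 2: a path of distributions.}
For $\theta\in[0,1]$ and $u\in\{1,\dots,N\}$, let
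\[
p_\theta(u)=\frac2N\sin^2\frac{\pi(u-\theta)}{N}.
\]
The sines are nonnegative. Since $N\ge2$, we have $\sum_{u=1}^N\cos(2\pi u/N-\phi)=0$ for every $\phi$. The product formula for sines therefore gives
\begin{equation}\label{eq:aff}
\sum_{u=1}^N\sqrt{p_\theta(u)\,p_{\theta'}(u)}=\cos\frac{\pi(\theta-\theta')}{N}.
\end{equation}
Taking $\theta'=\theta$ shows that $p_\theta$ is a probability distribution.

Let $D_\theta$ draw $u\sim p_\theta$ and return $(x_u,+1)$ or $(x_{u+2N},-1)$ with equal probability. Each $D_\theta$ has margin $1/2$, as witnessed by
\[
w^*=\frac{1}{2\sqrt N}\Bigl(\sum_{i=1}^{2N}e_{g_i}-\sum_{i=2N+1}^{4N-1}e_{g_i}\Bigr).
\]
Moreover, $p_0(N)=p_1(1)=0$ and $p_1(u+1)=p_0(u)$ for $u\le N-1$. So if $S_\sigma\sim D_0^n$, then all offsets of $\sigma$ are at most $N-1$, and $S_{\sigma^+}\sim D_1^n$.

Any two distributions satisfy $\tv(P,Q)^2\le1-\bigl(\sum_z\sqrt{P(z)Q(z)}\bigr)^2$. The sum in this inequality is multiplicative over products. By~\eqref{eq:aff},
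\begin{equation}\label{eq:path}
\tv(D_\theta^n,D_{\theta'}^n)\le\Bigl(1-\cos^{2n}\frac{\pi(\theta-\theta')}{N}\Bigr)^{1/2}\le\frac{\pi\sqrt n}{N}\,|\theta-\theta'| .
\end{equation}
Put $\tau=\min\{1,\ N/(8\pi\sqrt n)\}$.

\smallskip
\emph{Step 3: every seed is inaccurate or unstable.}
Fix a seed $r$. Let $\theta$ be uniform in $[0,1]$, and given $\theta$ let $S,S'\sim D_\theta^n$ be independent. Define
\[
\mathrm{fail}(r)=\Pr\bigl[\err_{D_\theta}(A(S;r))>\alpha\bigr],\qquad
\mathrm{dis}(r)=\Pr\bigl[A(S;r)\ne A(S';r)\bigr].
\]
For a hypothesis $h$, let $q_h(\theta)=\Pr_{S\sim D_\theta^n}[A(S;r)=h]$. These functions are continuous. So the sets $\{\theta:q_h(\theta)>3/4\}$ are disjoint and open in $[0,1]$.

Suppose first that they cover $[0,1]$. By connectedness, a single $h$ has $q_h(\theta)>3/4$ for all $\theta$. Using $\theta=0$ and $\theta=1$, we find a pattern $\sigma$ with offsets at most $N-1$ such that $A(S_\sigma;r)=A(S_{\sigma^+};r)=h$. By~\eqref{eq:shift}, $h$ is constant on $x_1,\dots,x_{3N}$. Its error is thus $1/2>\alpha$ under every $D_\theta$, and $\mathrm{fail}(r)\ge3/4$.

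Otherwise, some $\theta^*$ has $q_h(\theta^*)\le3/4$ for all $h$. If $|\theta-\theta^*|\le\tau$, then~\eqref{eq:path} gives $q_h(\theta)\le7/8$ for all $h$. For such $\theta$, two runs agree with probability $\sum_hq_h(\theta)^2\le7/8$. These $\theta$ form a subinterval of $[0,1]$ of length at least $\tau$, so $\mathrm{dis}(r)\ge\tau/8$.

In both cases $\frac43\,\mathrm{fail}(r)+\frac8\tau\,\mathrm{dis}(r)\ge1$. Only finitely many samples and test points are involved, so the events above are jointly measurable in $(\theta,r)$. Averaging over $r$ gives
\[
\frac43\beta+\frac{8\rho}{\tau}\ge1 .
\]
Since $\beta\le1/3$ and $\rho\le1/15$, we get $\tau\le72\rho/5<1$. Hence $N/(8\pi\sqrt n)\le72\rho/5$, and $\sqrt n\ge N/(400\rho)$.
\qed
\end{proof}

\begin{remark}\label{rem:seed}
The nature of the seed was used only to count colors. With seeds from any infinite probability space $\Omega$, there are at most $2^{|\Omega|}$ colors. So replicable learning fails once $|\Gamma|$ exceeds every finitely iterated exponential of $|\Omega|$.
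\end{remark}

\begin{corollary}[sample complexity]\label{cor:rate}
Fix $0<\gamma\le1/2$, $0<\alpha<1/2$ and $0<\beta\le1/3$. Let $\Gamma$ have level $k$, and let $0<\rho\le1/15$. If $8\le k<\infty$, then
\[
n_\Gamma(\gamma,\alpha,\beta,\rho)=\Theta(k^2/\rho^2).
\]
The sample complexity is $O(1/\rho^2)$ if $k<8$, and is infinite if $k=\infty$.
\end{corollary}

\begin{proof}
For finite $k$, Theorems~\ref{thm:upper} and~\ref{thm:sample} give a sampler with factor $32k+2$. Theorem~\ref{thm:margin} then gives the upper bounds. For the lower bounds, apply Theorem~\ref{thm:lower} with $N=\lfloor k/4\rfloor$, or with every $N$ if $k=\infty$.
\qed
\end{proof}

\begin{corollary}\label{cor:equiv}
For an infinite set $\Gamma$ and $0<\gamma\le1/2$, the following are equivalent.
\begin{description}
\item[-- Cardinality:] $|\Gamma|<\beth_\omega$.
\item[-- Naming:] $\Gamma$ has a naming scheme of finite cost.
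\item[-- Sampling:] $\Gamma$ has a correlated sampler with a finite factor.
\item[-- Learnability:] Halfspaces with margin $\gamma$ in $\ell_2(\Gamma)$ are replicably learnable.
\item[-- Weak learnability:] They have a $\frac1{15}$-replicable $(\frac13,\frac13)$-learner.
\end{description}
\end{corollary}

\begin{proof}
Theorems~\ref{thm:upper}, \ref{thm:sample} and~\ref{thm:margin} give the first three implications down the list. The fourth is immediate, and Theorem~\ref{thm:lower} closes the cycle.
\qed
\end{proof}

By Theorem~\ref{thm:dp}, the conversion of private rules into replicable algorithms holds for every output set of size less than $\beth_\omega$. By Theorems~\ref{thm:private} and~\ref{thm:lower}, it fails for every set of size at least $\beth_\omega$.

\begin{corollary}[independence]\label{cor:ind}
Assume that ZFC is consistent. Then the replicable learnability of halfspaces with margin $1/2$ in $\ell_2(\aleph_\omega)$ can be neither proved nor refuted in ZFC.
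\end{corollary}

\begin{proof}
Both the generalized continuum hypothesis (GCH) and the inequality $2^{\aleph_0}>\aleph_\omega$ are consistent with ZFC~\cite{Jech}. Under GCH we have $\aleph_\omega=\beth_\omega$. Under the inequality, $\aleph_\omega$ has level $1$. Now apply Corollary~\ref{cor:equiv}.
\qed
\end{proof}

The rates depend on the model as well. In dimension $\aleph_k$ the problem is always replicably learnable, since $\aleph_k\le\beth_k$. The sample complexity grows as $\Theta(k^2/\rho^2)$ under GCH. It is $O(1/\rho^2)$, uniformly in $k$, if $2^{\aleph_0}>\aleph_\omega$.

\subsection*{The optimal sampling factor}

\begin{theorem}
On a set $Y$ of finite level $k\ge3$, a correlated sampler with factor $32k+2$ exists, and every sampler has factor at least $k-2$. At level $\infty$, for any way of sampling finitely supported distributions from a seed, there are arbitrarily close distributions whose samples almost surely differ.
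\end{theorem}

\begin{proof}
The upper bound combines Theorems~\ref{thm:upper} and~\ref{thm:sample}. For the rest, order $Y$ linearly and suppose that $|Y|>\beth_{m+1}$. Let $U_a$ be the uniform distribution on an increasing $m$-tuple $a$. Color $a$ by the function that sends $r$ to the position of $\CS(U_a;r)$ in $a$, or to $0$ if it is not in $a$. There are at most $\beth_2$ colors. Lemma~\ref{lem:shift} gives tuples $a=(g_1,\dots,g_m)$ and $a'=(g_2,\dots,g_{m+1})$ of the same color. Whenever the first sample is $g_j$, the second is $g_{j+1}$. Yet $\tv(U_a,U_{a'})=1/m$. Take $m=k-2$, or let $m$ grow if the level is $\infty$.
\qed
\end{proof}

\subsection*{Continuous distributions}

The scheme for $\R$ in the introduction has cost $1$. So Theorem~\ref{thm:sample} gives an explicit sampler with factor $6$ for discrete distributions on $\R$. We now remove discreteness.

\begin{theorem}\label{thm:borel}
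Let $Y$ be a standard Borel space. One can assign to each Borel probability measure $P$ on $Y$ a measurable map $r\mapsto\CS(P;r)$ with law $P$, such that for all $P,Q$,
\[
\Pr_r\bigl[\CS(P;r)\ne\CS(Q;r)\bigr]\le8\,\tv(P,Q).
\]
\end{theorem}

The proof uses the axiom of choice, and we do not claim measurability in $P$.

\begin{proof}
Let $(\lambda_i)_{i\in I}$ be a maximal family of mutually singular Borel probability measures on $Y$. Since $|I|\le2^{\aleph_0}$, the set $I$ has a correlated sampler with factor $6$.

Let $f_i\,d\lambda_i$ be the part of $P$ that is absolutely continuous with respect to $\lambda_i$, and let $p_i$ be its mass. These parts are mutually singular and bounded by $P$. So only countably many are nonzero, and their sum is at most $P$. The remainder is singular to every $\lambda_i$, and so it vanishes by maximality. Define $g_i$ and $q_i$ in the same way for $Q$. With $\Delta=\tv(P,Q)$, we have
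\[
\sum_i\int|f_i-g_i|\,d\lambda_i=2\Delta,\qquad\text{and hence}\qquad\tv(p,q)\le\Delta .
\]

Use the even bits of the seed and the sampler on $I$ to draw $i\sim p$. From the odd bits, by a map that depends only on $i$, generate a Poisson process of points $(y,s,t)\in Y\times(0,\infty)^2$ with intensity $\lambda_i$ times Lebesgue measure. Among the points with $s<f_i(y)$, take the one with least $t$, and return $y$. Given $i$, this output has law $f_i\,d\lambda_i/p_i$. So its overall law is $P$.

The runs on $P$ and $Q$ choose different indices with probability at most $6\Delta$. They both choose $i$ with probability at most $p_i$. In that case they disagree with probability at most
\[
\frac{\int|f_i-g_i|\,d\lambda_i}{\int\max(f_i,g_i)\,d\lambda_i}\le\frac1{p_i}\int|f_i-g_i|\,d\lambda_i .
\]
Summing over $i$ adds at most $2\Delta$.
\qed
\end{proof}

\section{On dimensions for replicable learning}\label{sec:dim}

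For total binary classes on any domain, replicable and private learnability are equivalent~\cite[Theorem~5]{KKMV}. Both are therefore characterized by the Littlestone dimension~\cite{ALMM,BLM}. Halfspaces with a margin form a \emph{partial} concept class in the sense of~\cite{AHHM}. The concept of $w\in B_\Gamma$ takes the value $\sign\ip{w}{x}$ when $|\ip{w}{x}|\ge\gamma$, and is undefined otherwise.

A \emph{table} of a partial class is an array $(c_i(x_j))_{i,j\in\N}$ of the values of some concepts $c_i$ at some points $x_j$. The VC and Littlestone dimensions of a class are determined by its set of tables. So is every parameter defined by finite or countable shattering patterns.

\begin{corollary}
No property that is determined by the set of tables characterizes the replicable learnability of partial concept classes.
\end{corollary}

\begin{proof}
Countably many vectors in $\ell_2(\Gamma)$ involve only countably many coordinates. So the halfspaces with margin $1/2$ have the same tables for every infinite $\Gamma$. By Corollary~\ref{cor:equiv}, they are replicably learnable when $\Gamma=\N$ and not when $|\Gamma|=\beth_\omega$.
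\qed
\end{proof}

\section{Future research}

\subsubsection{The exact cost of naming.}
Our bound $\cost(2^\lambda)\le\cost(\lambda)+8$ relies on~\eqref{eq:CS}. Is there a direct construction for power sets, and can the $8$ be replaced by $1$?

\subsubsection{Sampling on the real line.}
On finite sets the best factor that does not depend on the set is $2$~\cite{Bavarian,AS}. On $\R$ we obtain $6$ for discrete distributions and $8$ in general. Can the factor $2$ be achieved there with coin tosses?

\subsubsection{The other parameters.}
Corollary~\ref{cor:rate} is tight in the level and in $\rho$. We have not optimized the dependence on $\gamma$, $\alpha$ and $\beta$, and the optimal joint dependence remains open.

\begin{thebibliography}{99}

\bibitem{AHHM} N.~Alon, S.~Hanneke, R.~Holzman, S.~Moran. A theory of PAC learnability of partial concept classes. FOCS, 2021.

\bibitem{ALMM} N.~Alon, R.~Livni, M.~Malliaris, S.~Moran. Private PAC learning implies finite Littlestone dimension. STOC, 2019.

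\bibitem{AS} O.~Angel, Y.~Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, 2019.

\bibitem{BBG} B.~Balle, G.~Barthe, M.~Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. NeurIPS, 2018.

\bibitem{Bavarian} M.~Bavarian, B.~Ghazi, E.~Haramaty, P.~Kamath, R.~Rivest, M.~Sudan. Optimality of correlated sampling strategies. Theory of Computing 16, 2020.

\bibitem{BHMSY} S.~Ben-David, P.~Hrube\v{s}, S.~Moran, A.~Shpilka, A.~Yehudayoff. A learning problem that is independent of the set theory ZFC axioms. arXiv:1711.05195, 2017.

\bibitem{BMM} S.~Ben-David, F.~Mansouri, A.~Mehrotra. Deterministic proper positive-only learning is independent of ZFC. arXiv:2611.29737, 2026.

\bibitem{BELP} L.~Ben Efraim, F.~Lust-Piquard. Poincar\'e type inequalities on the discrete cube and in the CAR algebra. Probability Theory and Related Fields 141, 2008.

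\bibitem{Blondal} A.~Blondal, H.~Hatami, P.~Hatami, C.~Lalov, S.~Tretiak. Borsuk--Ulam and replicable learning of large-margin halfspaces. Preprint, 2025.

\bibitem{BE} O.~Bousquet, A.~Elisseeff. Stability and generalization. Journal of Machine Learning Research 2, 2002.

\bibitem{Broder} A.~Broder. On the resemblance and containment of documents. Compression and Complexity of Sequences, 1997.

\bibitem{Bun} M.~Bun, M.~Gaboardi, M.~Hopkins, R.~Impagliazzo, R.~Lei, T.~Pitassi, S.~Sivakumar, J.~Sorrell. Stability is stable: connections between replicability, privacy, and adaptive generalization. STOC, 2023. arXiv:2303.12921.

\bibitem{BLM} M.~Bun, R.~Livni, S.~Moran. An equivalence between private classification and online prediction. FOCS, 2020.

\bibitem{BNS} M.~Bun, K.~Nissim, U.~Stemmer. Simultaneous private learning of multiple concepts. ITCS, 2016.

\bibitem{CS} A.~Chernikov, S.~Shelah. On the number of Dedekind cuts and two-cardinal models of dependent theories. Journal of the Institute of Mathematics of Jussieu 15, 2016.

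\bibitem{CHW} K.~Clarkson, E.~Hazan, D.~Woodruff. Sublinear optimization for machine learning. Journal of the ACM 59, 2012.

\bibitem{CV} R.~Cole, U.~Vishkin. Deterministic coin tossing with applications to optimal parallel list ranking. Information and Control 70, 1986.

\bibitem{EH} P.~Erd\H{o}s, A.~Hajnal. On chromatic number of infinite graphs. Theory of Graphs (Tihany, 1966), Academic Press, 1968.

\bibitem{GKM} B.~Ghazi, R.~Kumar, P.~Manurangsi. User-level differentially private learning via correlated sampling. NeurIPS, 2021.

\bibitem{HY} S.~Hanneke, L.~Yang. Bandit learnability can be undecidable. COLT, 2023.

\bibitem{Holenstein} T.~Holenstein. Parallel repetition: simplifications and the no-signaling case. STOC, 2007.

\bibitem{HM} M.~Hopkins, S.~Moran. The role of randomness in stability. ICML, 2025.

\bibitem{ILPS} R.~Impagliazzo, R.~Lei, T.~Pitassi, J.~Sorrell. Reproducibility in learning. STOC, 2022.

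\bibitem{Jech} T.~Jech. Set Theory. Third edition, Springer, 2003.

\bibitem{KKLVZ} A.~Kalavasis, A.~Karbasi, K.~G.~Larsen, G.~Velegkas, F.~Zhou. Replicable learning of large-margin halfspaces. ICML, 2024.

\bibitem{KKMV} A.~Kalavasis, A.~Karbasi, S.~Moran, G.~Velegkas. Statistical indistinguishability of learning algorithms. ICML, 2023. arXiv:2305.14311.

\bibitem{KT} J.~Kleinberg, \'E.~Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. Journal of the ACM 49, 2002.

\bibitem{NUZ} H.~L.~Nguyen, J.~Ullman, L.~Zakynthinou. Efficient private algorithms for learning large-margin halfspaces. ALT, 2020.

\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:private}}

We use two known facts.
\begin{enumerate}
\item Let $(E_u)$ be independent exponential variables of mean $1$, indexed by a countable set that contains the supports of $P$ and $Q$. Then $\arg\min_uE_u/P(u)$ has law $P$, and it differs from $\arg\min_uE_u/Q(u)$ with probability at most $2\,\tv(P,Q)$~\cite{AS}.
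\item There is an $(\epsilon,\delta)$-private procedure that takes a list of $J=O(\epsilon^{-1}\log(2/(\beta\delta)))$ items and returns one of them or a failure symbol. If some item occurs at least $3J/4$ times, that item is returned with probability at least $1-\beta/4$. This is the stability-based histogram; see~\cite{BNS}. It adds noise only to the counts of items on the list, so it does not depend on the set they come from.
\end{enumerate}

\begin{proof}
Take $K$ and $\mu$ from Lemma~\ref{lem:stable}. Split the data into $J$ blocks $S_1,\dots,S_J$, each with $\lceil(32K/\beta)^2\rceil$ examples. Draw a variable $E_u$ for each $u$ in the union of the supports of the $\mu_{S_j}$. Put $u_j=\arg\min_uE_u/\mu_{S_j}(u)$, and apply the private procedure to $(u_1,\dots,u_J)$. On failure, return the zero vector. On each data set the output law is countably supported, so this is a rule.

The joint law of $(u_1,\dots,u_J)$ does not change if we draw variables $E_u$ for countably many additional vectors. So for two neighboring data sets we may use the same variables. Conditioned on them, the two lists differ in at most one entry, and the privacy inequality holds. Averaging over the variables shows that the rule is $(\epsilon,\delta)$-private.

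Now let $D$ have margin $\gamma$. Include the support of $\mu_D$ among the indices, and put $u_*=\arg\min_uE_u/\mu_D(u)$. By Lemma~\ref{lem:stable} and the first fact, $\Pr[u_j\ne u_*]\le\beta/16$ for each $j$. By Markov's inequality, at least $3J/4$ of the $u_j$ equal $u_*$, except with probability $\beta/4$. In that case the rule returns $u_*$, except with probability $\beta/4$. Finally, $u_*$ has law $\mu_D$, so its error exceeds $\alpha$ with probability at most $\beta/2$. The total failure probability is at most $\beta$.
\qed
\end{proof}

\end{document}
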